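# Learning Polynomials from Remainders with Hidden Moduli

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stephan and Zeugmann studied how a polynomial $g$ of degree $n$ over a finite field is learned from random pairs $(a,\ g \bmod a)$. We ask what happens if the learner sees the remainders but never the moduli. Waiting for a modulus of degree above $n$ then takes exponentially many examples under their main distribution.

We show that $O(n^2\log^2 n)$ examples and polynomial time suffice for almost all targets, and that this is optimal up to a factor $O((\log\log n)^4)$. Thus, hiding the moduli raises their bound $O(n^2)$ by only a factor $(\log n)^{2+o(1)}$. For all quasi uniform distributions that decay at most exponentially, we determine the complexity for typical targets up to a polylogarithmic factor. For arbitrary targets of known degree we prove a weaker bound, which is subexponential under the main distribution.

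## 1 Introduction

Stephan and Zeugmann [15] proposed *remainder sequences* as a source of information for learning polynomials over a finite field $\mathbb F_q$ in the limit (cf. Gold [8]). An example for the target $g$ is a pair $(a,b)$, where $a$ is a random polynomial and $b=g\bmod a$. The distribution of $a$ is *quasi uniform*. That is, one fixes a positive function $f$ with $f(0)=1$ and $f(d)\to0$ such that
$$p_d=f(d)-f(d+1)$$
is non-increasing. The modulus has degree $d$ with probability $p_d$, and all moduli of one degree are equally likely.

Two learners are analyzed in [15]. The first waits for a modulus of degree above $n=\deg g$, which takes $1/f(n+1)$ examples on average. The second applies the Chinese Remainder Theorem to short moduli. For $f(d)=q^{-d}$ it reduces the number of examples from $q^{n+1}$ to $O(n^2)$.

The slow learner does not need to see the moduli, since it can conjecture the remainder of highest degree. The fast learner depends on them entirely. This suggests the question studied here.

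*Does the exponential speed-up require knowledge of the moduli?*

We call a learner *blind* if it receives only the remainders. There is a good reason to expect blind learners to be slow. If $\deg b<n$, then every polynomial $h$ of degree $n$ leaves the remainder $b$ modulo $h-b$. Hence no hypothesis of degree $n$ is refuted before $g$ itself appears.

Nevertheless, the speed-up survives. An irreducible polynomial $P$ occasionally divides the hidden modulus, and then $b\equiv g \pmod P$. We therefore let the examples vote on $g\bmod P$. The difficulty is to show that the other examples, which are the vast majority, do not favor a wrong residue. For $f(d)=q^{-d}$ we obtain the following bounds.

1. Every blind learner needs at least a constant times $n^2\log^2n/(\log\log n)^4$ examples on most targets.
2. A polynomial time blind learner, which does not know $n$, needs $O(n^2\log^2 n)$ examples on almost all targets. If $n$ is known, this bound holds for an arbitrary target whose $O(\log^2 n)$ lowest coefficients have been randomized.
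3. If $n$ is known, every target can be learned from $q^{n^{2/3+\varepsilon}}$ examples.

To our knowledge, this problem has not been considered before. Chinese remaindering has been studied with corrupted residues [9, 13], and with the residues of several numbers mixed together [1, 17]. In those settings the modulus of each residue is known. The closest work is that of Con [5], who recovers a polynomial from unlabeled evaluations, that is, for hidden moduli of degree one. He uses specially chosen points in a field whose size is superexponential in the degree, and reconstruction is by exhaustive search. A real linear analogue is unlabeled sensing [16]. In our setting the field is fixed and the moduli are random.

Next, we fix the notation. Moduli are taken to be monic, which does not affect the remainders. The *example complexity* on $g$ is the expected number of examples read until the hypothesis equals $g$ and stays so. Learners know $f$, and claims about running time assume that $f(d)$ is rational and computable in time polynomial in $d$. *Almost all* targets means all but a fraction $o(1)$ of those of degree $n$. The field is fixed, $n$ is sufficiently large, and $\log$ has base $q$. Unless stated otherwise, constants do not depend on $f$.

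A *prime* is a monic irreducible polynomial. We write $\mathcal M_d$ and $\mathcal P_d$ for the sets of monic polynomials and of primes of degree $d$, and we put $|a|=q^{\deg a}$. Recall that
$$\sum_{r\mid d}r|\mathcal P_r|=q^d,\qquad |\mathcal P_d|=\frac{q^d+O(q^{d/2})}{d}.$$
Let $\Omega(a)$ be the number of prime factors of $a$, with multiplicity. For a set $\mathcal R$ of primes, let $\omega_{\mathcal R}(a)$ be the number of its members that divide $a$. We shall use three standard estimates.

**PROPOSITION 1.** *Let $a$ be uniform in $\mathcal M_d$, where $d\ge2$.*

(1) *$\Omega(a)$ has mean $\ln d+O(1)$ and variance $O(\ln d)$, and $E[(3/2)^{\Omega(a)}]\le d^{O(1)}$ (cf. [7]).*

(2) *Let $\mathcal R$ be a set of primes of degree at most $d$, let $\lambda=\sum_{R\in\mathcal R}1/|R|$, and let $0\le z\le1$. Then $E[z^{\omega_{\mathcal R}(a)}]=O(e^{-(1-z)\lambda})$.*

(3) *(Bellare and Rompel [3].) Let $s\ge4$ be even, and let $Y$ be a sum of $s$-wise independent variables with values in $[0,1]$. If $E[Y]\le\mu$ and $A>0$, then*
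$$\Pr(|Y-E[Y]|\ge A)\le 8\big((s\mu+s^2)/A^2\big)^{s/2}.$$

Assertion (2) is proved as for integers (cf. [10]). With $\phi=z^{\omega_{\mathcal R}}$ we have
$$d\sum_{a\in\mathcal M_d}\phi(a)=\sum_{wR^i\in\mathcal M_d}\phi(wR^i)\deg R\le q^d\sum_{\deg w<d}\frac{\phi(w)}{|w|}\le q^d\prod_{\deg R\le d}\Big(1+\frac{\phi(R)}{|R|-1}\Big),$$
and the product is $O(de^{-(1-z)\lambda})$.

Section 2 contains the lower bound. Section 3 gives the learner for almost all targets, and Section 4 treats arbitrary targets and general distributions. We close with open problems.

## 2 A Lower Bound for Blind Learning

The lower bound has two causes. An unordered collection of short remainders has little entropy. Moreover, a remainder modulo a hidden polynomial of degree $d\le n$ carries only $O(\log d)$ symbols of information about the target.

**THEOREM 2.** *For every $\varepsilon>0$ there are an integer $C$ and a constant $\gamma>0$ with the following property. Put*
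$$d_0=\lfloor\log n\rfloor-C,\qquad d_1=d_0+\lfloor\log d_0-2\log\log d_0\rfloor,$$
$$\delta_d=\min\Big\{1,\frac{d-d_0}{d_0}\Big\},\qquad \Psi=\sum_{d_1<d\le n}p_d\,\delta_d\log d .$$
*Then every blind learner, even one that knows $n$, has example complexity at least*
$$\gamma\min\{1/f(n+1),\ n/\Psi\}$$
*on all but a fraction $\varepsilon$ of the targets of degree $n$.*

*Proof.* Let $g$ be uniform of degree $n$. Entropies are taken to base $q$. Let $L$ be the least common multiple of $\mathcal M_{d_0}$, so that $\deg L\le2q^{d_0}$. Call $a$ *fresh* if $a\nmid L$, that is, if a prime power of degree above $d_0$ divides $a$. Let $\theta_d$ be the proportion of fresh moduli in $\mathcal M_d$.

The sum of $i/|R^i|$ over the prime powers $R^i$ of degree $r$ is $O(1/r)$. Summing over $d_0<r\le d$ and applying Proposition 1(1) to the cofactor gives, for $d>d_0$,
$$\theta_d=O(\delta_d),\qquad E[\Omega(a)\,1_{a\text{ fresh}}]=O(\delta_d\log d). \tag{1}$$
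Also $\theta_d\ge1/(2d)$, because primes of degree $d$ are fresh.

Let $Z$ consist of $g\bmod L$ and, for each $d_0<d\le d_1$, the multiset of remainders of $g$ modulo the fresh members of $\mathcal M_d$. In this range $\theta_d\le\theta$ for some $\theta$ of order $(\log d_0)/d_0$. So the multiset has at most $(2e/\theta)^{\theta q^d}$ possible values, and
$$H(Z)=O\big(q^{d_0}+q^{d_1}(\log d_0)^2/d_0\big)=O(q^{-C}n).$$

Let $Y_i$ be a blank if the $i$-th modulus has degree above $n$. Otherwise, let it consist of the degree of the modulus, a bit telling whether it is fresh, and the remainder $b$. The $Y_i$ are independent given $g$, and $Z$ is a function of $g$. Hence
$$I(g;Y_1,\dots,Y_t)\le H(Z)+t\,I(g;Y_1\mid Z).$$

The degree and the bit are independent of $g$. If the modulus is not fresh, or has degree at most $d_1$, then the distribution of $b$ depends on $g$ only through $Z$. These cases contribute nothing.

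Now condition on a fresh modulus $a$ of degree $d\in(d_1,n]$, and write $g=ac+b$. Let $\tau$ be the number of divisors of $ac$ in $\mathcal M_d$. The information in $b$ is at most
$$d-H(b\mid g)\le E[\log(\tau/\theta_d)].$$
Given $a$, the quotient $c$ is uniform of degree $n-d$. So it has on average $O(\log d)$ prime factors of degree at most $d$, counted with multiplicity. This number plus $\Omega(a)$ bounds $\log_2\tau$. By (1), we obtain $I(g;Y_1\mid Z)=O(\Psi)$.

A blank occurs with probability at most $tf(n+1)$. By Fano's inequality, the hypothesis after $t$ examples is therefore correct with probability at most
$$O\big(q^{-C}+(t\Psi+1)/n\big)+tf(n+1).$$
For large $C$ and small $\gamma$, this is at most $\varepsilon/2$ when $t$ is the integer part of twice the claimed bound. A target violating the bound is identified at that time with probability at least $1/2$. Such targets thus form a fraction of at most $\varepsilon$. ∎

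## 3 Learning from Short Remainders

Our learners estimate $g\bmod P$ for all primes $P$ of one degree $\ell$, which we call the *level*. We only use levels so large that $\ell|\mathcal P_\ell|\ge0.9q^\ell$. The estimates are combined by the usual method of Chinese remaindering with errors (cf. [9]).

**PROPOSITION 3.** *Given residues $s_P$ for $P\in\mathcal P_\ell$, at most one polynomial $h$ of degree at most $q^\ell/2$ satisfies $h\equiv s_P\pmod P$ for at least $9/10$ of the primes. One can find it, or report that there is none, in time polynomial in $q^\ell$.*

*Proof.* Let $N=\ell|\mathcal P_\ell|$. Solve the linear system $G\equiv s_PW\pmod P$, $P\in\mathcal P_\ell$, for a pair $(G,W)\ne(0,0)$ with $\deg W\le N/10$ and $\deg G\le N/10+q^\ell/2$. If $h$ exists, taking for $W$ the product of the exceptional primes gives a solution. For every solution, $G-hW$ has degree below $0.9N$ and a divisor of degree at least $0.9N$. Hence $h=G/W$, and this candidate can be checked. ∎

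We refer to this computation as *decoding*. For a level $\ell$ put
$$j=\lceil\log\ell\rceil,\qquad m=\ell+j,\qquad t_\ell=\lceil q^m/p_m\rceil .$$

> **Vote$(\ell)$.** Read $t_\ell$ examples.
> Let $S$ be the *set* of those of degree below $m$.
> For each $P\in\mathcal P_\ell$, let $s_P$ be a residue class modulo $P$ containing the most elements of $S$.
> Decode the residues $s_P$.

Repetitions are discarded so that a remainder $b$ for which $g-b$ has many divisors gets only one vote.

The analysis rests on the multiplication table phenomenon of Erdős [6]: few polynomials have a divisor of a prescribed large degree (cf. Meisner [12]). In the correct class, $g-b$ is a multiple of $P$, so a further divisor of the small degree $j$ suffices to produce $b$. In a wrong class, a divisor of degree about $\ell$ is needed. We adapt Erdős's count of prime factors to many dependent events at once.

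**LEMMA 4.** *Let $g=g_0+r$, where $g_0$ is fixed of degree $n$ and $r$ is uniform of degree below $K$. Assume that $10\ell^2\le K\le n$, and that $K=n$ or $n\le q^\ell$. Then, with probability $1-O(\ell^{-2})$ over $r$ and the examples, Vote$(\ell)$ finds $s_P\equiv g\pmod P$ for at least $9/10$ of the primes.*

*Proof.* Asymptotic notation refers to $\ell\to\infty$. Put $k=\lceil q^j/j^{0.9}\rceil$. Note that $\ell\le q^j<q\ell$, and that $g$ is uniform modulo every polynomial of degree at most $K$. We show that the correct class usually contains at least $2k$ elements of $S$, and that no wrong class does.

*Step 1: The correct class.* Condition on $g$ modulo the least common multiple of $\mathcal M_j$, which has degree at most $2q^j$. The residues $g\bmod P$ remain uniform and pairwise independent. Write $g=(g\bmod P)+Pg_P$. For $c\in\mathcal M_j$ we have
$$g\bmod Pc=(g\bmod P)+P\,(g_P\bmod c).$$

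Let $c,c'\in\mathcal M_j$. As $2j\le\ell$, the polynomial $g_P$ is uniform modulo $\operatorname{lcm}(c,c')$. So $Pc$ and $Pc'$ leave the same remainder with probability $|\gcd(c,c')|/q^j$. The sum of these probabilities over $c'$ is at most the number of monic divisors of $c$, and hence at most $2^{\Omega(c)}$. Since $\ln2<3/4$, Proposition 1(1) bounds this by $j^{3/4}$ for all but a fraction $o(1)$ of the $c$.

By Markov's inequality, with probability $1-o(1)$ at least half of the moduli $Pc$ share their remainder with at most $j^{0.8}$ of them. These moduli then leave at least $q^j/(2j^{0.8})\ge8k$ distinct remainders. By Chebyshev's inequality, this holds for $19/20$ of the primes, except with probability $O(1/|\mathcal P_\ell|)$.

For such a prime, select $8k$ moduli with distinct remainders. Any $6k$ given members of $\mathcal M_m$ are all missed with probability at most $e^{-6k}$. So fewer than $2k$ of the selected moduli are drawn with probability at most $2^{8k}e^{-6k}<0.64^k$. Applying Markov's inequality again, with probability $1-O(\ell^{-2})$ the correct class contains $2k$ elements of $S$ for $9/10$ of the primes.

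*Step 2: Long moduli.* Since $p_d$ is non-increasing, a modulus $a$ of degree at least $m$ is drawn at most $2q^m/|a|$ times on average. So the probability that a modulus of degree above $4m$ contributes to $S$ is at most
$$2q^m\sum_{\deg b<m}E\Big[\sum_{a\mid g-b,\ \deg a>4m}\frac1{|a|}\Big]. \tag{2}$$
The moduli of degree at most $K$ contribute at most $q^{-4m}$ to each expectation. If $K=n$, there are no others. If $n\le q^\ell$, Rankin's trick bounds the contribution of the others by
$$q^{-K/\ell}\prod_{R\mid g-b}\big(1-|R|^{1/\ell-1}\big)^{-1}\le q^{-10\ell}\ell^{O(1)}.$$
Indeed, the sum of $|R|^{1/\ell-1}$ is $O(\log\ell)$ over all primes of degree at most $\ell$, and it is at most $q$ over the at most $n$ larger prime factors. Thus (2) is $O(q^{-\ell})$, and we disregard this event.

*Step 3: Small prime factors.* Fix $P$ and a residue class modulo $P$. Let $B$ be the set of its $q^j$ members of degree below $m$. Two distinct members differ by $Py$ with $\deg y<j$. Call the product of the prime factors of degree below $j$ of a polynomial, with multiplicity, its *smooth part*. Call the cofactor its *rough part*.

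For each prime $R$ of degree below $j$, discard one $b\in B$ for which $R$ divides $g-b$ to the highest power. This removes $O(q^j/j)$ elements. For any other $b$, a power $R^i$ dividing $g-b$ divides a nonzero difference $Py$, and so has degree below $j$. The smooth parts of the remaining $g-b$ therefore have total degree at most
$$\sum_{\deg R^i<j}\frac{q^j\deg R}{|R^i|}<jq^j .$$
At most $q^j/j^2$ of them have degree above $j^3$. Discard these too, as well as the one element of $B$ of degree below $\ell$. Altogether we have discarded $o(k)$ elements.

Suppose that the class is wrong and $|S\cap B|\ge2k$. Then there are distinct $b_1,\dots,b_k\in B$ and monic $v_1,\dots,v_k$ such that

- (i) $v_i\mid g-b_i$ and $\ell-j^3\le\deg v_i\le4m$;
- (ii) $v_i$ is the rough part of a drawn modulus whose smooth part has degree at most $j^3$;
- (iii) the $v_i$ are pairwise coprime.

For (iii), a common prime factor would divide a difference $Py$ and have degree at least $j$. So it would be $P$, which does not divide $g-b_i$ in a wrong class.

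*Step 4: Wrong classes.* Fix $b_1,\dots,b_k$. We bound the probability that such $v_i$ exist. Let $\mathcal R$ be the set of primes with degree in $[j,\sqrt\ell\,]$, and put
$$\lambda=\sum_{R\in\mathcal R}\frac1{|R|}=\Big(\frac12+o(1)\Big)\ln\ell,\qquad\mu=k\lambda .$$
Then $\mu$ has order $\ell j^{0.1}$. Let $X_R$ indicate that $R$ divides some $g-b_i$, and let $Y=\sum_{R\in\mathcal R}X_R$. The $b_i$ are distinct modulo $R$, so $E[X_R]=k/|R|$ and $E[Y]=\mu$.

Condition on $g$ modulo any polynomial $V$ of degree at most $4mk$. Since $4mk+\mu\sqrt\ell\le K$, the $X_R$ with $R\nmid V$ keep their distributions and are $\lfloor\mu\rfloor$-wise independent. Apply Proposition 1(3) with the largest even $s\le\mu/100$. It shows that
$$\text{their sum deviates from its mean by at least }\mu/5\text{ with probability }O(e^{-\mu/200}). \tag{3}$$
In particular, $\Pr(Y\ge3\mu/2)=O(e^{-\mu/200})$.

Next, fix pairwise coprime $v_i$ with degrees as in (i), and put $w=\sum_i\omega_{\mathcal R}(v_i)$. The divisibilities in (i) hold with probability $\prod_i|v_i|^{-1}$. Given them, $Y=w+Y'$, where $Y'$ is a sum as in (3) with mean at least $\mu-wk/q^j$.

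If $w\ge3\mu/2$, then $Y<3\mu/2$ is impossible. If $3\mu/4\le w<3\mu/2$, then $Y<3\mu/2$ forces $Y'<3\mu/4$, although $Y'$ has mean $(1-o(1))\mu$. Hence, for every $w$, the conditional probability of $Y<3\mu/2$ is at most
$$O(e^{-\mu/200})+(3/4)^{w-3\mu/4}.$$

The draws are independent of $g$, and different $v_i$ require different draws. So (ii) has probability at most $\prod_i\pi(\deg v_i)$, where $\pi(d)=1$ for $d<m$ and $\pi(d)=2(j^3+1)q^{m-d}$ for $d\ge m$. The sum of $\pi(d)$ over $\ell-j^3\le d\le4m$ is $O(j^3)$.

Now sum over all tuples $(v_i)$, using Proposition 1(2) with $z=3/4$. The probability that (i)–(iii) can be satisfied and $Y<3\mu/2$ is at most
$$O(j^3)^k\Big(e^{-\mu/200}+(4/3)^{3\mu/4}e^{-\mu/4}\Big)\le e^{-\mu/300}.$$
Here we used $\frac34\ln\frac43<0.22$ and $k\log j=o(\mu)$.

There are at most $q^{2\ell}2^{q^j}=e^{O(\ell)}$ choices of $P$, $B$ and $\{b_1,\dots,b_k\}$. Since $\mu/\ell\to\infty$, the probability that any wrong class contains $2k$ elements of $S$ is $O(q^{-\ell})$. ∎

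For the rest of the paper, the level belonging to degree $n$ is $\ell=\lceil\log 2n\rceil$, and $m=\ell+\lceil\log\ell\rceil$.

We shall repeatedly use the following *amplification*. Suppose that $n$ is known and a procedure reading $t$ examples returns $g$ with probability at least $9/10$. Run it on successive blocks and conjecture the majority outcome, but switch permanently to an example of degree $n$ if one appears. This learns every target of degree $n$. By Hoeffding's inequality, its example complexity on $g$ is $O(\min\{t,1/f(n+1)\})$.

**THEOREM 5.** *Let $f$ generate a quasi uniform distribution.*

(1) *There is a polynomial time blind learner that is not told the degree and learns every polynomial in the limit with probability 1. Its example complexity is $O(n\log n/p_m)$ on almost all targets of degree $n$.*

(2) *If $n$ is known, there is a polynomial time blind learner with the following guarantee. For every $g_0$ of degree $n$, it achieves the same bound on all but a fraction $O(\ell^{-2})$ of the polynomials that differ from $g_0$ only in the $10\ell^2$ lowest coefficients.*

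Assertion (2) is a smoothed analysis in the sense of Spielman and Teng [14].

*Proof.* We have $t_\ell=O(n\log n/p_m)$. Assertion (2) follows from Lemma 4 with $K=10\ell^2$, Proposition 3, Markov's inequality and amplification.

For Assertion (1), the learner acts as follows after $t$ examples.

> Let $b^*$ be the earliest example of highest degree.
> For each level $i\le\deg b^*$, run Vote$(i)$ on each complete block of $t_i$ examples.
> If more than half of these runs return the same polynomial, call it $h_i$.
> Call $h$ *viable* if $h=b^*$, or if $\deg h>\deg b^*$ and $t\le f(\deg h+1)^{-2}$.
> Output the viable $h_i$ of least level, or $b^*$ if there is none.

With probability 1, eventually $b^*=g$. Only finitely many candidates $h_i$ are possible, and each wrong one eventually ceases to be viable. So every target is learned.

Now let $g$ be uniform of degree $n$, and let $\lfloor\log\ell\rfloor\le i\le\ell$. Suppose that the conclusion of Lemma 4 holds at level $i$, but Vote$(i)$ returns $h\ne g$. Then $g\equiv h$ modulo a product $V$ of distinct primes from $\mathcal P_i$ with $0.72q^i\le\deg V\le n$. For fixed $h$ and $V$ this has probability at most $q^{-0.72q^i}$, and there are at most $q^{q^i/2+1}2^{q^i/i}$ pairs. Hence Vote$(i)$ returns a wrong polynomial with probability $O(i^{-2})$.

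These bounds sum to $o(1)$. By Markov's inequality, almost all $g$ therefore have the first two of the following properties.

- Each of these levels returns a wrong polynomial with probability at most $1/10$.
- Level $\ell$ returns $g$ with probability at least $9/10$.
- At least half of the moduli in $\mathcal M_m$ leave a remainder of degree at least $\ell$.

The third also holds for almost all $g$, since each modulus fails with probability $q^{\ell-m}$.

Fix such a $g$. After at most $2/p_m$ examples on average, $\deg b^*\ge\ell$. From then on, candidates from levels below $\lfloor\log\ell\rfloor$ are not viable, because their degree is less than $\ell$. By Hoeffding's inequality, after $O(\sum_{i\le\ell}t_i)=O(t_\ell)$ examples on average, no other level up to $\ell$ ever proposes a wrong polynomial again, and $h_\ell=g$ permanently. The learner then outputs $g$ whenever $g$ is viable.

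Let $T$ be the time at which $g$ first appears as an example. Then $g$ is non-viable only for $f(n+1)^{-2}<t<T$. As $T$ is geometric, this adds at most $f(n+1)^2E[T^2]\le2$ to the expectation. ∎

For $f(d)=q^{-d}$, we have $1/p_m=O(n\log n)$ and $\Psi=O(q^{-d_1}(\log d_0)^2/d_0)$. Theorems 2 and 5 thus answer our question for the main distribution of [15].

**COROLLARY 6.** *Let $f(d)=q^{-d}$. One blind learner has example complexity $O(n^2\log^2n)$ on almost all targets. For each $\varepsilon>0$ there is $\gamma>0$ such that every blind learner has example complexity at least*
$$\gamma\,\frac{n^2\log^2n}{(\log\log n)^4}$$
*on all but a fraction $\varepsilon$ of the targets.*

Since $O(n^2)$ examples suffice when the moduli are visible [15, Theorem 11], hiding them makes learning strictly harder.

## 4 Learning from Long Remainders

We now remove the randomness of the target by using longer moduli. Throughout this section $n$ is known. Put $Q=q^\ell$, so that $2n\le Q<2qn$. Let $C$ be a large constant.

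> **Count$(D)$.** Read $\lceil Cn\log n/f(D+1)\rceil$ examples.
> If one of them has degree $n$, return it.
> Otherwise, for each $P\in\mathcal P_\ell$, let $s_P$ be the most frequent residue modulo $P$ among the examples of degree at least $D$, counting repetitions.
> Decode the residues $s_P$.

For a Laurent series $\alpha$ in $1/x$, let $\psi(\alpha)$ be a fixed nontrivial additive character of $\mathbb F_q$ applied to the coefficient of $x^{-1}$. Let $\lfloor\alpha\rfloor$ be the polynomial part of $\alpha$.

**LEMMA 7.** *Let $\deg g=n$ and $D\le n/4$. Suppose that for each $d\in(D,2n/3]$ there is a set $A_d\subseteq\mathcal M_d$ with the following properties.*

(a) *For all $P\in\mathcal P_\ell$, all residues $\rho$, and all polynomials $H\ne0$ of degree below $4\ell$,*
$$\Big|\sum_{a\in A_d,\ a\equiv\rho\ (P)}\psi\Big(\frac{Hg}{Pa}\Big)\Big|\le n^{-20}q^d .$$

(b) *For each $P\in\mathcal P_\ell$, the set $A_d$ contains at least $9/10$ of the multiples of $P$ in $\mathcal M_d$.*

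(c) *For uniform $a\in\mathcal M_d$, and uniformly in $d$,*
$$\sum_{P\in\mathcal P_\ell}\max_s\Pr\big(a\notin A_d\text{ and }(g\bmod a)\equiv s\ (P)\big)=o(1/\ell).$$

*Then Count$(D)$ returns $g$ with probability at least $9/10$.*

*Proof.* Put $F=\sum_{D<d\le2n/3}p_d$. By monotonicity, the degrees in $(2n/3,n]$ have total probability at most $F$. If $f(n+1)\ge f(D+1)/3$, then $g$ itself appears with probability $1-o(1)$. So we may assume that $F\ge f(D+1)/3$. Fix $P$ and write $g=ac+b$. Moduli of degree at most $D$ cast no votes.

First, let $D<d\le2n/3$ and $i=\min\{d-D,3\ell\}$. The residue modulo $x^iP$ of
$$\lfloor x^ig/a\rfloor=x^ic+\lfloor x^ib/a\rfloor$$
corresponds bijectively to the pair $(c\bmod P,\ \lfloor x^ib/a\rfloor)$. The additive characters modulo $x^iP$ are $y\mapsto\psi(Hy/(x^iP))$ with $\deg H<\ell+i$. At $y=\lfloor x^ig/a\rfloor$ they take the value $\psi(Hg/(Pa))$, since the difference of the arguments has degree at most $-2$.

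Let $\beta_\rho=\Pr(a\in A_d,\ a\equiv\rho)$. By (a) and Fourier inversion, this event occurs together with any given value of the pair with probability $\beta_\rho/(q^iQ)+O(n^{-20})$.

The second component of the pair vanishes exactly when $\deg b<d-i$. If $i=d-D$, this is the event that no vote is cast. Otherwise it contains that event, and within $A_d$ it has probability $O(n^{-3})$. Since $b\equiv g-\rho c\pmod P$, the probability that $a\in A_d$ and a vote is cast for $s$ equals
$$(1-q^{-i})\Big(\frac1Q\sum_{\rho\ne0}\beta_\rho+\beta_0\,1_{s\equiv g}\Big)+O(n^{-3}).$$
By (b), the correct class has an advantage of at least $0.45/Q-O(n^{-3})$.

Second, let $2n/3<d\le n$. Adding to $a$ a polynomial $y$ of degree below $\lfloor n/3\rfloor$ leaves $c$ unchanged and replaces $b$ by $b-yc$. As $y$ varies, these remainders are distinct, so only an exponentially small fraction have degree below $D$. Modulo $P$ they are uniform, unless $P\mid c$, in which case they all lie in the correct class. So these degrees favor no wrong class by more than $O(n^{-3})$.

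Finally, by (c) and Markov's inequality, for all but $o(Q/\ell)$ primes the moduli outside the sets $A_d$ add at most $F/(10Q)$ to the probability of any class. For such a prime, each wrong class has probability at most $3F/Q$, and the correct class exceeds each of them by at least $F/(3Q)$. For large $C$, Chernoff's bound and a union bound over primes and classes show that all these votes come out correctly with probability at least $9/10$. Proposition 3 completes the proof. ∎

To verify (a), we use Karatsuba's method for short Kloosterman sums [11], developed further by Bourgain and Garaev [4]. Bagshaw [2] gives a function field version with a bounded number of summands. We need an unbounded number, so we include the proof.

Fix $\delta>0$. Call an integer $y\ge n^{2/3+\delta}$ *suitable for $N$* if there is an integer $k\ge1$ with
$$(2k-1)y<N\le(2k-\tfrac15)y .$$

**LEMMA 8.** *Let $y,y'$ be suitable for $N\le2n$, and let $\deg\alpha=N+y+y'-2$. Let $u\in\mathcal P_y$ and $v\in\mathcal P_{y'}$ be independent and uniform. Then, for all weights with $|\xi|,|\eta|\le1$,*
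$$\Sigma:=\big|E[\xi(u)\eta(v)\psi(\alpha/(uv))]\big|\le q^{-n^{3\delta}/80}.$$

*Proof.* Put $z=1/x$, $\bar u=x^y/u$ and $\bar v=x^{y'}/v$. The coefficient of $x^{-1}$ in $\alpha/(uv)$ is the coefficient of $z^{N-1}$ in $\alpha_0\bar u\bar v$, for a fixed unit $\alpha_0$ of $\mathbb F_q[[z]]$. So $\psi(\alpha/(uv))=\chi(\bar u\bar v)$, where $(\rho,\sigma)\mapsto\chi(\rho\sigma)$ is a perfect pairing on $\mathbb F_q[z]/(z^N)$.

Let $k,k'$ belong to $y,y'$. Let $\nu$ be the distribution modulo $z^N$ of a sum of $k$ independent copies of $\bar u$. Define $\nu'$ likewise with $k'$ copies of $\bar v$.

If two sums of the first kind agree, then the corresponding rational function $\sum_{i=1}^{2k}\pm1/u_i$ has degree at most $-N-y<-2ky$. Its denominator has degree at most $2ky$, so it vanishes. Then no prime occurs exactly once, and at most $k$ distinct primes occur. Consequently,
$$\|\nu\|_2^2\le(k^2/|\mathcal P_y|)^k\le n^{4k}q^{-ky}\le q^{-N/2-y/20}.$$
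The last step uses $ky\ge N/2+y/10$ and $k\le2n/y$. The same bound holds for $\nu'$ with $y'$.

Apply Hölder's inequality in $u$ and expand the $k'$-th power. For some weights $\xi'$ of absolute value one,
$$\Sigma^{k'}\le\sum_\sigma\nu'(\sigma)\,\big|E[\xi'(u)\chi(\bar u\sigma)]\big| .$$
Doing the same with the $k$-th power gives a function $\vartheta$ with $|\vartheta|\le\nu$ and
$$\Sigma^{kk'}\le\sum_\sigma\nu'(\sigma)\Big|\sum_\rho\vartheta(\rho)\chi(\rho\sigma)\Big|\le q^{N/2}\|\nu\|_2\|\nu'\|_2\le q^{-(y+y')/40}.$$
The middle step is Cauchy–Schwarz together with Parseval's identity. Since $kk'\le4n^2/(yy')$, the lemma follows. ∎

**THEOREM 9.** *Let $0<\varepsilon\le1/5$ and $D=\lfloor n^{2/3+\varepsilon}\rfloor$. For every quasi uniform distribution there is a polynomial time blind learner which, given $n$, has example complexity*
$$O\big(n\log n/f(D+1)\big)$$
*on every target of degree $n$.*

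*Proof.* By amplification, it suffices to verify the hypotheses of Lemma 7. Put $\delta=\varepsilon/4$ and fix $d\in(D,2n/3]$. Consider the integers $y$ such that
$$2k-\tfrac34\le\frac{n-d}{y}\le2k-\tfrac14\quad\text{for some integer }k .$$
Let $U$ be the set of primes whose degree is such a $y$ in $[n^{2/3+\delta},n^{2/3+2\delta})$. Define $V$ likewise with the range $[n^{2/3+2\delta},n^{2/3+3\delta})$. All these degrees are suitable for every $N=n-d+O(\ell)$. Let $A_d$ consist of the moduli having a prime factor in $U$ and one in $V$.

For each relevant $k$, the admissible $y$ fill an interval whose length tends to infinity, and they contribute $(1+o(1))/(4k)$ to $\sum1/y$. Hence $\sum1/|R|=(\delta/4+o(1))\ln n$ over each of $U$ and $V$. By Proposition 1(2) with $z=0$, the complement of $A_d$ has density $O(n^{-\delta/5})$. The same estimate in degree $d-\ell$ gives (b).

For (a), we use a weighting of Ramaré's type. For every function $\Phi$ with $|\Phi|\le1$,
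$$\sum_{a\in A_d}\Phi(a)=\sum_{\substack{uvw\in\mathcal M_d\\ u\in U,\ v\in V}}\frac{\Phi(uvw)}{\omega_U(uvw)\,\omega_V(uvw)} .$$
Replace the denominator by $(1+\omega_U(w))(1+\omega_V(w))$. This affects only the terms with $u\mid w$ or $v\mid w$, of which there are $O(n^2q^{d-n^{2/3}})$.

Now fix the degrees of $u$ and $v$, their residues modulo $P$, and $w$. Lemma 8 applies to the remaining sum, with
$$\alpha=\frac{Hg}{Pw},\qquad N=n-d+\deg H-\ell+2 .$$
These sums contribute at most $n^2Q^2q^{d-n^{3\delta}/80}$ in total, which proves (a).

For (c), choose any residues $s_P$, and let $W(b)$ be the number of $P\in\mathcal P_\ell$ with $b\equiv s_P\pmod P$. Since $\ell^5\le d$, the proportion of polynomials $b$ of degree below $d$ with $W(b)\ge\ell^4$ is at most
$$(|\mathcal P_\ell|/Q)^{\ell^4}\le2^{-\ell^4}.$$
As $g-b$ has at most $n$ prime factors, each $b$ arises from at most $(n+1)^{\ell^2}$ moduli with $\Omega(a)\le\ell^2$. By Proposition 1(1), the other moduli have density at most $n^{O(1)}(2/3)^{\ell^2}$. Hence $W(g\bmod a)\ge\ell^4$ has probability at most $n^{-2}$, and
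$$E[W(g\bmod a)\,1_{a\notin A_d}]\le O(\ell^4n^{-\delta/5})+Qn^{-2}=o(1/\ell).$$
Taking the maximizing residues for the $s_P$ gives (c). ∎

For $f(d)=q^{-d}$, Theorem 9 with a slightly smaller $\varepsilon$ yields the bound $q^{n^{2/3+\varepsilon}}$ stated in the introduction.

Lemma 7 also allows us to extend the result for typical targets to a large class of distributions.

**COROLLARY 10.** *Assume that $f(d+1)\ge\kappa f(d)$ for a constant $\kappa>0$, and put*
$$M(n)=\min\Big\{\frac1{f(n+1)},\ \frac{n}{f(\lfloor\log n\rfloor)}\Big\}.$$

(1) *For each $\varepsilon>0$ there is $\gamma>0$ such that every blind learner has example complexity at least $\gamma M(n)/\log n$ on all but a fraction $\varepsilon$ of the targets.*

(2) *A polynomial time blind learner that knows $n$ has example complexity at most $M(n)(\log n)^{O(1)}$ on almost all targets. The exponent depends on $\kappa$.*

*Proof.* Assertion (1) follows from Theorem 2, because $\Psi\le f(\lfloor\log n\rfloor)\log n$.

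For Assertion (2), apply Lemma 7 with $D=100\ell$ and $A_d=\mathcal M_d$. Then (b) and (c) are trivial. Divide a sum in (a) by $q^d$ and average its squared absolute value over $g$. By orthogonality, only pairs $a,a'$ with
$$\deg\frac{H(a-a')}{Paa'}<-n$$
contribute. Their proportion is at most $q^{-d}+q^{d+\ell-n}=O(n^{-100})$. There are $O(n^7)$ sums, so (a) holds for almost all $g$ by Markov's inequality. For these targets, $O(n\log n/f(100\ell+1))$ examples suffice.

By monotonicity, $f(m)\le100\ell\,p_m+f(100\ell+1)$. Hence the better of Vote$(\ell)$ and Count$(100\ell)$ reads $O(n\log^2n/f(m))$ examples. Finally, $m=\log n+O(\log\log n)$, so $f(m)\ge f(\lfloor\log n\rfloor)(\log n)^{-O(1)}$. Amplification gives the claim. ∎

**EXAMPLE 11.** Let $f(d)=(d+1)^{-k}$, another family considered in [15]. Waiting for the target takes $(n+2)^k$ examples. By Corollary 10, the blind example complexity of typical targets is $n$, up to a polylogarithmic factor, for every fixed $k\ge1$. By Theorem 9, every target can be learned from $O(n^{1+2k/3+\varepsilon})$ examples, which beats waiting when $k>3$.

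## 5 Conclusions

For typical targets, the moduli in a remainder sequence are almost dispensable. No hypothesis of the right degree is refuted before the target itself appears, but the distribution of the remainders determines the target much earlier. For $f(d)=q^{-d}$ the example complexity is $n^2(\log n)^{2+o(1)}$, and it is attained by voting followed by Chinese remaindering.

Two questions remain open. The first is the correct power of $\log\log n$ in Corollary 6. The second is whether polynomially many examples suffice for *every* target under this distribution. We have proved this only after randomizing $O(\log^2n)$ coefficients, and our bound for arbitrary targets is $q^{n^{2/3+\varepsilon}}$. By Lemma 7, a positive answer would follow from cancellation in the sums in (a), with $A_d=\mathcal M_d$, down to degree $O(\log n)$.
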